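\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[thm]{Remarks}
\numberwithin{equation}{section}

\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\JJ{\mathcal J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Statistics with a transitive symmetry]{Exponential inequality and almost sure limit theorem for statistics with a transitive symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a weak limit theorem for statistics of independent identically distributed random variables has an almost sure version whenever the $n$th statistic is invariant under some transitive group of permutations of the first $n$ variables. No moment, continuity or stability condition is needed. The weights that work for all such statistics are exactly those that work for Gaussian sums, and they are described by a series test. The main step is a Hoeffding inequality: bounded invariant statistics concentrate as if the dyadic blocks of sample sizes were independent, although they need not obey a zero-one law. For arbitrary groups we give a necessary and sufficient condition for the corresponding convergence in probability.
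\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent identically distributed (i.i.d.) random variables with partial sums $S_n$. For positive, square integrable variables, Rempa{\l}a and Weso{\l}owski \cite{RW} showed that the product $S_1\cdots S_n$ is asymptotically log-normal, and Gonchigdanzan and Rempa{\l}a \cite{GR} found the almost sure version. Miao \cite{M} obtained both results for the product of the sums that omit one term.

\vskip5pt
\noindent\textbf{Theorem M.} Suppose that $X_1>0$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Put $T_1=1$ and
\[
T_n=\Big(\prod_{k=1}^n\frac{S_n-X_k}{(n-1)\mu}\Big)^{\mu/(\sigma\sqrt n)},\qquad n\ge2 .
\]
Then $T_n$ converges in law to the standard log-normal distribution $F$, and for every $x$,
\begin{equation}\label{log}
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\one\{T_n\le x\}=F(x)\quad a.s.
\end{equation}
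\vskip5pt

The passage from the weak limit to \eqref{log} is made in \cite{M} by approximating $\log T_n$ with a normalized sum. This is typical of the subject. Even the general theorem of Berkes and Cs\'aki \cite{BC} requires one to show, statistic by statistic and with a rate, that $T_n$ is close to a function of the late variables alone.

The product in Theorem M differs from $S_1\cdots S_n$ in one respect: it gives every observation the same role. We shall see that this property alone forces \eqref{log}, and that it is needed only in a weak form. It is enough that $T_n$ be invariant under \emph{some transitive group} of permutations of $X_1,\dots,X_n$, for instance under cyclic shifts. The groups and the statistics for different $n$ may be unrelated.

The closest earlier result is the following bound of Galicza and Pete \cite{GP}. For functions of $S_n$, see Dembo, Kagan and Shepp \cite{DKS}.

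\vskip5pt
\noindent\textbf{Theorem GP.} If $f=f(X_1,\dots,X_n)$ is square integrable and invariant under a transitive group, then
\[
\Var\ee(f\mid X_1,\dots,X_k)\le \frac kn\Var f,\qquad 1\le k\le n.
\]
\vskip5pt

The usual second moment method leads from this bound to \eqref{log}, although we have not found that consequence recorded. To determine \emph{all} the weights that can replace $1/n$, one needs exponential bounds, and here there is a real obstacle. For fully symmetric statistics one can use the Markov chain of empirical measures, for which tools such as \cite{FJS} are available. For transitive statistics even the Hewitt--Savage law fails. Indeed, if $X_1$ has a continuous law, the cyclic arrangements of $X_1,\dots,X_n$ and of $X_1,\dots,X_{2n}$ together determine $X_1$, for every $n$. So the sequence of these arrangements never forgets its beginning.

Our main result, Theorem \ref{main}, says that bounded transitive statistics nevertheless satisfy Hoeffding's inequality, with one independent term for each dyadic block of sample sizes. In Section 3 we deduce that a sequence of weights gives an almost sure limit theorem for all transitive statistics if and only if it does so for Gaussian sums, and we identify these weights. Section 4 treats arbitrary groups, for convergence in probability only.

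We work in a setting that also covers arrays and lattices. Let $I_1\subset I_2\subset\cdots$ be nonempty finite sets, and let $X_i$, $i\in\bigcup I_n$, be independent random elements of a measurable space. Let $G_n$ be a group of permutations of $I_n$ such that the variables in each orbit have the same law. A measurable function of $(X_i)_{i\in I_n}$ that is unchanged by $G_n$ is called an \emph{invariant statistic}. We call the groups \emph{balanced} if
\begin{equation}\label{bal}
|O\cap I_k|\le\frac kn\,|O|\qquad\text{for all $k\le n$ and all orbits $O$ of $G_n$.}
\end{equation}
Transitive groups on $I_n=\{1,\dots,n\}$ are balanced. For weights $d_n\ge0$ we always write
\[
D_N=\sum_{n\le N}d_n,\qquad B_j=\{n:2^j\le n<2^{j+1}\},\qquad w_j=\sum_{n\in B_j}d_n\quad(j\ge0).
\]

\section{Exponential inequality}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let the groups $G_n$ be balanced, let $f_n$ be invariant statistics with values in $[0,1]$, and let only finitely many of the weights $d_n\ge0$ be nonzero. Then for all real $t$,
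\begin{equation}\label{mgf}
\ee\exp\Big(t\sum_nd_n(f_n-\ee f_n)\Big)\le\exp\Big(Ct^2\sum_jw_j^2\Big).
\end{equation}
Consequently, for $x>0$,
\begin{equation}\label{tail}
\pp\Big(\Big|\sum_nd_n(f_n-\ee f_n)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{4C\sum_jw_j^2}\Big).
\end{equation}
\end{thm}

The quantity $\sum w_j^2$ cannot be improved. For Gaussian sums and $f_n=\one\{S_n>0\}$, all covariances are nonnegative and those within a block are bounded below, so the variance is already of this order.

To prove the theorem we tilt the measure by the earlier statistics and show that the mean of the next one hardly moves. By invariance, the tilting density may be replaced by its average over the group. The density itself can be very far from $1$, and the work lies in showing that its average is close to $1$. This is Proposition \ref{mix}, for which we need two lemmas.

In the next three statements $I$ is any finite set and $X=(X_i)_{i\in I}$ has independent coordinates. For $A\subset I$ we write $X_A=(X_i)_{i\in A}$, and $\ee_A$ integrates out the coordinates outside $A$. A function \emph{lives on} $A$ if it depends only on $X_A$. For a probability density $\alpha=\alpha(X)$ put $\Ent\alpha=\ee\,\alpha\log\alpha$.

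The first lemma is classical. Part (b) is the variance drop inequality \cite{MB}, and part (c) is Shearer's inequality for relative entropy \cite{MT}.

\begin{lem}\label{thin}
Let $(\Gamma,\pi)$ be a probability space and let $A_\gamma\subset I$ satisfy $\pi\{\gamma:i\in A_\gamma\}\le\theta$ for every $i$. Then
\begin{enumerate}
\item[(a)] $\int\Var(\ee_{A_\gamma}f)\,d\pi\le\theta\Var f$ for $f\in L^2$;
\item[(b)] $\Var\int f_\gamma\,d\pi\le\theta\int\Var f_\gamma\,d\pi$ if the $f_\gamma$ are uniformly bounded and $f_\gamma$ lives on $A_\gamma$;
\item[(c)] $\int\Ent(\ee_{A_\gamma}\alpha)\,d\pi\le\theta\Ent\alpha$ for every bounded density $\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
In the orthogonal Hoeffding decomposition $f=\sum_{S\subset I}f_S$ we have $\ee_Af=\sum_{S\subset A}f_S$. A nonempty $S$ is contained in $A_\gamma$ with probability at most $\theta$, which gives (a).

For $h=\int f_\gamma\,d\pi$ we have $\Var h=\int\Cov(f_\gamma,\ee_{A_\gamma}h)\,d\pi$. So (b) follows from (a) and the Cauchy--Schwarz inequality.

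For (c), order $I$. By the chain rule $\Ent\alpha=\sum_ie_i$, where $e_i\ge0$ is the mean relative entropy, under $\alpha\,d\pp$, of the law of $X_i$ given the preceding coordinates. By convexity, conditioning on fewer coordinates does not increase this term. Hence $\Ent(\ee_A\alpha)\le\sum_{i\in A}e_i$, and we integrate with $A=A_\gamma$.
\end{proof}

We need a version of (a) for a set that is chosen after looking at the data. It is related to the revealment theorem of Schramm and Steif \cite{SS}, but it involves the amount of adaptivity in place of the degree of $f$. Some such restriction is necessary, since nontrivial functions can be computed by algorithms that read each variable with small probability \cite{BSW}.

\begin{lem}\label{adapt}
Let $\xi$ be independent of $X$, and let $Y=Y(\xi,X)$ take values in a set of at most $e^h$ elements. Suppose that for each fixed $\xi$ and $y$ the function $\one\{Y(\xi,X)=y\}$ lives on a set $A(\xi,y)$. Put $A=A(\xi,Y)$ and $\FF=\sigma(\xi,Y,X_A)$, and assume that $\pp(i\in A)\le\theta$ for every $i$. Then for every bounded $f=f(X)$,
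\[
\ee\big|\ee(f\mid\FF)-\ee f\big|\le\sqrt{8\theta(h+1)\Var f}.
\]
\end{lem}

\begin{proof}
Given $\FF$, the coordinates outside $A$ are independent and have their original laws. Thus $\ee(f\mid\FF)=\ee_{A(\xi,y)}f$ on $\{Y=y\}$. Let $s=\pm1$ be the sign of $\ee(f\mid\FF)-\ee f$, and put $u=\ee(s\mid X)$. The left side of the inequality equals $\Cov(u,f)$, so it suffices to prove that $\Var u\le8\theta(h+1)$.

Let $\pi$ be the law of $z=(\xi,Y,s)$. Write $A_z$ and $s_z$ for the corresponding set and sign, and $\alpha_z$ for the conditional density of $X$ given $z$. This density is a normalized indicator function that lives on $A_z$. Moreover
\[
\int\alpha_z\,d\pi=1,\qquad u=\int s_z\alpha_z\,d\pi,\qquad\int\Ent\alpha_z\,d\pi\le h+\log2,
\]
the last integral being the Shannon entropy of $(Y,s)$ given $\xi$. The function $\ee\,\alpha_z\alpha_{z'}-1$ has integral zero with respect to $\pi\otimes\pi$. Therefore
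\begin{equation}\label{two}
\Var u=\iint s_zs_{z'}(\ee\,\alpha_z\alpha_{z'}-1)\,d\pi\,d\pi\le2\iint(1-\ee\,\alpha_z\alpha_{z'})^+\,d\pi\,d\pi.
\end{equation}
Only a lower bound for $\ee\,\alpha_z\alpha_{z'}$ is now required.

Put $a=\ee_{A_{z'}}\alpha_z$ and $a'=\ee_{A_z}\alpha_{z'}$. Both are marginal densities on $A_z\cap A_{z'}$. By conditional independence, $\ee\,\alpha_z\alpha_{z'}=\ee\,aa'\ge(\ee\sqrt{aa'})^2$. Using the standard inequality $\ee(\sqrt a-1)^2\le\Ent a$, we get
\[
1-\ee\,\alpha_z\alpha_{z'}\le2\big(1-\ee\sqrt{aa'}\big)=\ee\big(\sqrt a-\sqrt{a'}\big)^2\le2\Ent a+2\Ent a'.
\]
By Lemma \ref{thin}(c), each of $\Ent a$ and $\Ent a'$ has double integral at most $\theta(h+\log2)$. Substitution in \eqref{two} completes the proof.
\end{proof}

\begin{prop}\label{mix}
There is an absolute constant $\theta_*>0$ with the following property. Let $0<\theta_1\le\theta_*$, and put
\[
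\theta_{j+1}=\theta_j^{100},\qquad L_j=\theta_j^{-1/100}.
\]
Let $(\Gamma,\pi)$ be a finite probability space. For each $\gamma\in\Gamma$, let
\[
I\supset U_\gamma^1\supset\cdots\supset U_\gamma^k\supset U_\gamma^{k+1}=\emptyset,
\]
and let $F_\gamma$ be a positive function that lives on $U_\gamma^1$, with $\ee F_\gamma=1$. Assume that for $1\le j\le k$,
\begin{align}
&\pi\{\gamma:i\in U_\gamma^j\}\le\theta_j+\theta_k&&\text{for every }i\in I,\label{P1}\\
&F_\gamma(x)\le L_jF_\gamma(x')&&\text{whenever $x$ and $x'$ agree on }U_\gamma^{j+1}.\label{P2}
\end{align}
Then $Z=\sum_\gamma\pi_\gamma F_\gamma$ satisfies
\[
\ee|Z-1|\le\eps_k:=\sum_{j=1}^k\theta_j^{1/10}.
\]
\end{prop}

\begin{proof}
By \eqref{P2}, $F_\gamma\le L_k$. Lemma \ref{thin}(b) therefore gives $\Var Z\le2\theta_1L_k$. This settles the case $k=1$, but it is useless for large $k$. We argue by induction, removing the innermost level by sampling and conditioning.

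Let $k\ge2$. All implied constants are absolute, and $\theta_*$ is taken small enough for the inequalities below. Put
\[
\theta=\theta_k,\quad L=L_k=\theta^{-0.01},\quad\eta=\frac{\theta_{k-1}}{10}=\frac1{10L},\quad m=\lceil\theta^{-1/4}\rceil,
\]
\[
V_\gamma=U_\gamma^k,\qquad b_\gamma=\ee_{V_\gamma}F_\gamma,\qquad R_\gamma=F_\gamma/b_\gamma.
\]
By \eqref{P2}, both $b_\gamma$ and $R_\gamma$ take values in $(0,L]$. Also $\ee b_\gamma=1$ and $\ee_{V_\gamma}R_\gamma=1$. By \eqref{P1}, each coordinate lies in $V_\gamma$ with $\pi$-probability at most $2\theta$.

\smallskip
\emph{Step 1: sampling.} Take $\gamma_1,\dots,\gamma_m$ with law $\pi$ and $u_1,\dots,u_m$ uniform on $(0,1)$, all independent of each other and of $X$. Define
\[
\beta_t=\one\{Lu_t\le b_{\gamma_t}\},\qquad\hat Z=\frac Lm\sum_{t=1}^m\beta_tR_{\gamma_t},\qquad\hat n=\frac Lm\sum_{t=1}^m\beta_t.
\]
Given $X$, the variables $L\beta_tR_{\gamma_t}$ are i.i.d., with mean $Z$ and second moment at most $L^2Z$. Hence
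\begin{equation}\label{e1}
\ee|\hat Z-Z|\le L/\sqrt m\le\theta^{0.115}.
\end{equation}
Similarly, $\ee(\hat n\mid X)=\sum\pi_\gamma b_\gamma$. This has mean $1$ and, by Lemma \ref{thin}(b), variance at most $2\theta L$. So $\ee\hat n=1$ and $\Var\hat n\le L/m+2\theta L$, which gives
\begin{equation}\label{e2}
\ee|\hat n-1|=O(\theta^{0.12}),\qquad\pp(|\hat n-1|>\eta)=O(\theta^{0.22}).
\end{equation}

\smallskip
\emph{Step 2: conditioning.} The accepted indices, those with $\beta_t=1$, may violate \eqref{P1} at some coordinates. We shall condition on these coordinates too. Call $i$ \emph{crowded} if for some $j<k$,
\[
\hat c_{ij}:=\frac Lm\sum_{t=1}^m\beta_t\one\{i\in U^j_{\gamma_t}\}>\theta_j+\theta+4\eta.
\]
Let $A$ consist of the crowded coordinates together with $V_{\gamma_1}\cup\dots\cup V_{\gamma_m}$. Put
\[
\xi=(\gamma_t,u_t)_{t\le m},\qquad Y=(\beta_t)_{t\le m},\qquad\FF=\sigma(\xi,Y,X_A).
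\]
The set $A$ is a function of $(\xi,Y)$. For fixed $\xi$, the vector $Y$ is determined by the coordinates in $\bigcup V_{\gamma_t}\subset A$. Thus, given $\FF$, the coordinates outside $A$ are independent with their original laws. Define
\[
r_t=\ee(R_{\gamma_t}\mid\FF),\qquad Z'=\frac Lm\sum_{t=1}^m\beta_tR_{\gamma_t}/r_t.
\]

Condition on $\FF$ and suppose that $|\hat n-1|\le\eta$. On the coordinate set $I\setminus A$, consider the uniform measure on $\{t:\beta_t=1\}$, the sets $U^j_{\gamma_t}\setminus A$, and the functions $R_{\gamma_t}/r_t$ with $X_A$ frozen. These functions have mean $1$. They inherit \eqref{P2} for $j\le k-1$, because $U^k_{\gamma_t}\subset A$ and $b_{\gamma_t}$ is now constant. For $i\notin A$ and $j\le k-1$,
\[
\frac{\hat c_{ij}}{\hat n}\le\frac{\theta_j+\theta+4\eta}{1-\eta}\le\theta_j+\theta+6\eta\le\theta_j+\theta_{k-1},
\]
which is \eqref{P1} with $k-1$ levels. The induction hypothesis gives
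\[
\ee\big(|Z'-\hat n|\ \big|\ \FF\big)\le\hat n\,\eps_{k-1}.
\]
When $|\hat n-1|>\eta$, we use the trivial bound $2\hat n$ instead. By \eqref{e2},
\begin{equation}\label{e3}
\ee|Z'-\hat n|\le\eps_{k-1}+O(\theta^{0.12}).
\end{equation}

\smallskip
\emph{Step 3: leaving one sample out.} It remains to show that the conditioning has hardly changed the means $r_t$. By exchangeability,
\begin{equation}\label{e4}
\ee|\hat Z-Z'|\le\frac Lm\sum_{t=1}^m\ee\,\beta_t|r_t-1|\le L\,\ee|r_1-1|.
\end{equation}
Let $\GG=\sigma(\gamma_1,u_1,X_{V_{\gamma_1}})$. Given $\GG$, the function $R_{\gamma_1}$ has mean $1$. We shall apply Lemma \ref{adapt} to it conditionally, on the coordinates outside $V_{\gamma_1}$, with auxiliary variable $(\gamma_t,u_t)_{t\ge2}$ and with $h=m$. For this we must bound $\pp(i\in A\mid\GG)$ uniformly in $i\notin V_{\gamma_1}$.

Consider the $\GG$-measurable variable
\[
\Delta=\sum_\gamma\pi_\gamma\,|\ee_{V_{\gamma_1}}b_\gamma-1|.
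\]
Lemma \ref{thin}(a), applied to each $b_\gamma$, gives $\ee\Delta\le\sqrt{2\theta L}$. Hence $\pp(\Delta>\eta)=O(\theta^{0.48})$.

Suppose that $\Delta\le\eta$, and put $c_{ij}=\sum_\gamma\pi_\gamma b_\gamma\one\{i\in U_\gamma^j\}$. By \eqref{P1} and the conditional form of Lemma \ref{thin}(b),
\[
\ee(c_{ij}\mid\GG)\le\theta_j+\theta+\eta,\qquad\Var(c_{ij}\mid\GG)\le2\theta L^2.
\]
Chebyshev's inequality gives
\[
\pp(c_{ij}>\theta_j+\theta+2\eta\mid\GG)\le200\,\theta^{0.96}.
\]
The term $t=1$ contributes at most $L/m\le\eta$ to $\hat c_{ij}$. Given $X$ and $\GG$, the variables $L\beta_t\one\{i\in U^j_{\gamma_t}\}$, $t\ge2$, are i.i.d., lie in $[0,L]$ and have mean $c_{ij}$. Hoeffding's inequality \cite{Ho} yields
\[
\pp(\hat c_{ij}>c_{ij}+2\eta\mid\GG)\le\exp(-2m\eta^2/L^2)\le\exp(-\theta^{-0.21}/50)\le\theta.
\]
Since $k\le\log(1/\theta)$, it follows that on $\{\Delta\le\eta\}$, for every $i\notin V_{\gamma_1}$,
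\[
\pp(i\in A\mid\GG)\le2m\theta+201\,k\,\theta^{0.96}=O(\theta^{3/4}).
\]
On this event Lemma \ref{adapt} gives
\[
\ee\big(|r_1-1|\ \big|\ \GG\big)=O\big(L\sqrt{m\theta^{3/4}}\big)=O(L\theta^{1/4}).
\]
On the complementary event we use $|r_1-1|\le L$. By \eqref{e4},
\begin{equation}\label{e5}
\ee|\hat Z-Z'|=O(\theta^{0.23}).
\end{equation}

Adding \eqref{e1}, \eqref{e2}, \eqref{e3} and \eqref{e5}, we obtain
\[
\ee|Z-1|\le\eps_{k-1}+O(\theta^{0.115})\le\eps_{k-1}+\theta^{1/10}=\eps_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first treat a lacunary sequence. Let $n_1,\dots,n_p$ satisfy $n_{l+1}\ge2n_l$. Let $g_l$ be a centered $G_{n_l}$-invariant statistic whose values lie in an interval of length $\lambda_l>0$. We claim that
\begin{equation}\label{lac}
\ee\exp(g_1+\dots+g_p)\le\exp\Big(C_0\sum_l\lambda_l^2\Big)
\end{equation}
with an absolute constant $C_0$. Put $J_l=I_{n_l}$, and set $J_l=\emptyset$ and $\lambda_l=0$ for $l\le0$. For bounded $\varphi$, let $\langle\cdot\rangle_\varphi$ and $\Cov_\varphi$ denote expectation and covariance under the density $e^\varphi/\ee e^\varphi$. Put $c_0=10^{-4}\log2$, and fix an integer $\rho_*$ so large that $2^{-\rho_*}\le\theta_*$ and $c_0\rho_*\ge2\log2$.

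\smallskip
\emph{Step 1: tilts that live on a small set.} Fix $l$ and put $f=g_l/\lambda_l$, so that $\ee f=0$ and $|f|\le1$. Let $\rho\ge\rho_*$ be an integer. Suppose that $\varphi$ lives on $J_{l-\rho}$ and that, for every integer $r\ge\rho$,
\begin{equation}\label{osc}
|\varphi(x)-\varphi(x')|\le c_0r\qquad\text{whenever $x$ and $x'$ agree on }J_{l-r}.
\end{equation}
We show that
\begin{equation}\label{tilt}
|\langle f\rangle_\varphi|\le2\cdot2^{-\rho/10}.
\end{equation}

Apply Proposition \ref{mix} with $\theta_1=2^{-\rho}$, with $\pi$ uniform on $\Gamma=G_{n_l}$, and with
\[
U_\gamma^j=\gamma\big(J_{l-100^{j-1}\rho}\big),\qquad F_\gamma(x)=\frac{\exp\varphi\big((x_{\gamma(i)})_{i\in J_l}\big)}{\ee e^\varphi}.
\]
Take $k$ so large that $U_\gamma^{k+1}$ is empty. Since $\gamma^{-1}(i)$ is uniform on the orbit of $i$, condition \eqref{bal} gives \eqref{P1}. Condition \eqref{osc} with $r=100^j\rho$ gives \eqref{P2}, because $c_0100^j\rho=\log L_j$. By invariance, $\langle f\rangle_\varphi=\ee F_\gamma f$ for every $\gamma$. Hence $\langle f\rangle_\varphi=\ee(Z-1)f$, and \eqref{tilt} follows.

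\smallskip
\emph{Step 2: the tilt by all earlier statistics.} Put
\[
\varphi_\rho=g_1+\dots+g_{l-\rho},\qquad\Lambda_l=\max_{r\ge1}\frac{\lambda_{l-1}+\dots+\lambda_{l-r}}r.
\]
We show that, with an absolute constant $C_1$,
\begin{equation}\label{drift}
|\langle f\rangle_{\varphi_1}|\le C_1\Lambda_l.
\end{equation}
Since $|f|\le1$, we may assume that $\Lambda_l\le c_0/2$. Switching on the terms of $\varphi_1$ one at a time, we have
\begin{equation}\label{tele}
\langle f\rangle_{\varphi_1}=\sum_{\rho=1}^{l-1}\int_0^1\Cov_{\varphi_{\rho+1}+sg_{l-\rho}}(f,g_{l-\rho})\,ds.
\end{equation}
Fix $\rho$ and $s$, and write $g_{l-\rho}=\text{const}+\lambda_{l-\rho}\,g$ with $0\le g\le1$. Put
\[
\psi=\varphi_{\rho+1}+sg_{l-\rho},\qquad\psi'=\psi+\log(1+g).
\]
Then
\[
\Cov_\psi(f,g)=\langle1+g\rangle_\psi\big(\langle f\rangle_{\psi'}-\langle f\rangle_\psi\big).
\]
Both $\psi$ and $\psi'$ live on $J_{l-\rho}$. When the coordinates in $J_{l-r}$ are fixed, each of them oscillates by at most $r\Lambda_l+\log2$. So for $\rho\ge\rho_*$ both satisfy \eqref{osc}, and \eqref{tilt} gives $|\Cov_\psi(f,g)|\le8\cdot2^{-\rho/10}$. For $\rho<\rho_*$ we use $|\Cov_\psi(f,g)|\le1$. Since $\lambda_{l-\rho}\le\rho\Lambda_l$, summation in \eqref{tele} proves \eqref{drift}.

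\smallskip
\emph{Step 3: the lacunary inequality.} Hoeffding's lemma \cite{Ho}, applied under the tilted measure, and \eqref{drift} give
\[
\frac{\ee\exp(g_1+\dots+g_l)}{\ee\exp(g_1+\dots+g_{l-1})}=\langle e^{g_l}\rangle_{\varphi_1}\le\exp\big(C_1\lambda_l\Lambda_l+\lambda_l^2/8\big).
\]
The Hardy--Littlewood maximal inequality \cite{HL} states that $\sum\Lambda_l^2\le4\sum\lambda_l^2$. Multiplying over $l$ and using the Cauchy--Schwarz inequality, we obtain \eqref{lac}.

\smallskip
\emph{Step 4: all sample sizes.} For each $j$ with $w_j>0$, choose $\nu_j\in B_j$ with $\pp(\nu_j=n)=d_n/w_j$, independently of the data. The sum in \eqref{mgf} is the average over these choices of
\[
\sum_jw_j\,\bar f_{\nu_j},\qquad\text{where }\bar f_n=f_n-\ee f_n.
\]
By Jensen's inequality it suffices to bound the exponential moment for each fixed choice. Separate the even and the odd $j$ by the Cauchy--Schwarz inequality. Within each class, consecutive $\nu_j$ have ratio at least $2$, so \eqref{lac} applies with $\lambda=2|t|w_j$. This proves \eqref{mgf} with $C=2C_0$. The bound \eqref{tail} follows from Markov's inequality.
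\end{proof}

Although the zero-one law fails, the theorem provides a quantitative substitute for it. Conditioning on an arbitrary event can appreciably change the law of an invariant statistic at only a few scales.

\begin{cor}
Let the groups be balanced, let $T_n$ be invariant statistics with values in any measurable space, and let $E$ be an event of positive probability. Then
\[
\sum_{j\ge0}\ \max_{n\in B_j}\ \sup_H\big|\pp(T_n\in H\mid E)-\pp(T_n\in H)\big|^2\le4C\log\frac1{\pp(E)}.
\]
\end{cor}

\begin{proof}
In each of finitely many blocks choose $n_j\in B_j$ and an indicator $f_{n_j}=\one\{T_{n_j}\in H_j\}$. Passing to a complement if necessary, assume that $a_j=\ee(f_{n_j}\mid E)-\ee f_{n_j}\ge0$. Jensen's inequality and \eqref{mgf}, with $d_{n_j}=a_j$, give
\[
\pp(E)\exp\Big(t\sum a_j^2\Big)\le\exp\Big(Ct^2\sum a_j^2\Big).
\]
Take $t=1/(2C)$.
\end{proof}

\section{Almost sure limit theorem}

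The almost sure central limit theorem goes back to Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}. For i.i.d.\ summands with mean $0$ and variance $1$ it asserts that
\begin{equation}\label{AS}
\lim_{N\to\infty}\frac1{D_N}\sum_{n=1}^Nd_n\one\{S_n/\sqrt n\le x\}=\Phi(x)\quad a.s.
\end{equation}
with $d_n=1/n$, where $\Phi$ is the standard normal distribution function. Extensions to other statistics can be found in \cite{BC,HKM,IL}.

The relation \eqref{AS} fails for $d_n=1$, and H\"ormann \cite{H} studied where the transition occurs. Under regularity assumptions on the weights, he proved \eqref{AS} when
\[
d_n=O\Big(\frac{D_n}{n(\log\log D_n)^a}\Big)
\]
with $a>3$, and showed that an exponent $a<1$ is not sufficient. Theorem \ref{main} allows us to find the exact condition for all transitive statistics at once, with no regularity assumption.

Let $d_n\ge0$ and $D_N\to\infty$. Put
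\[
W_j=w_0+\dots+w_j,\qquad\JJ_m=\{j:2^m\le W_j<2^{m+1}\}.
\]
The weight of a set of indices $j$ means the sum of the corresponding $w_j$. Let $k_m(\eps)$ be the least cardinality of a subset of $\JJ_m$ of weight at least $\eps2^m$. If there is no such subset, put $k_m(\eps)=\infty$.

\begin{thm}\label{aslt}
Let $d_n\ge0$ and $D_N\to\infty$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For all balanced groups and all invariant statistics $f_n$ with values in $[0,1]$,
\begin{equation}\label{slln}
\frac1{D_N}\sum_{n=1}^Nd_n(f_n-\ee f_n)\longrightarrow0
\end{equation}
almost surely.
\item[(ii)] For all balanced groups and all real invariant statistics $T_n$ that converge in law to a distribution function $F$, almost surely
\[
\lim_{N\to\infty}\frac1{D_N}\sum_{n=1}^Nd_n\one\{T_n\le x\}=F(x)
\]
at every continuity point $x$ of $F$.
\item[(iii)] Relation \eqref{AS} holds at $x=0$ for standard normal summands.
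\item[(iv)] $\sum_{m\ge0}e^{-k_m(\eps)}<\infty$ for every $\eps>0$.
\end{enumerate}
\end{thm}

\begin{proof}
To deduce (ii) from (i), use a countable dense set of continuity points and monotonicity in $x$. Statement (iii) is a special case of (ii).

\smallskip
(iv)$\Rightarrow$(i). Put $Y_j=\sum_{n\in B_j}d_n(f_n-\ee f_n)$, so that $|Y_j|\le w_j$. Fix $\eps\in(0,1)$ and write $k=k_m(\eps)$. For large $m$ we have $k\ge2$, that is, $w_j<\eps2^m$ for all $j\in\JJ_m$.

Suppose first that $k<\infty$. The $k-1$ heaviest indices in $\JJ_m$ have total weight less than $\eps2^m$. Each remaining index has weight at most $\eps2^m/(k-1)$. The weight of $\JJ_m$ is less than $2^{m+1}$, so the squares of the remaining weights have sum at most $2\eps4^m/(k-1)$. By \eqref{tail}, for any fixed $K\subset\JJ_m$,
\begin{equation}\label{epoch}
\pp\Big(\Big|\sum_{j\in K}Y_j\Big|>\big(\eps+\sqrt{8C\eps}\big)2^m\Big)\le2e^{1-k}.
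\end{equation}
If $k=\infty$, the probability on the left is zero.

For each integer $q$ with $0\le q\le2/\eps$, apply \eqref{epoch} to the longest initial segment of $\JJ_m$ of weight at most $q\eps2^m$. Every initial segment of $\bigcup_{j\in\JJ_m}B_j$ differs from one of the corresponding unions of blocks by a set of $d$-weight at most $2\eps2^m$. By the Borel--Cantelli lemma, almost surely for all large $m$, the sums of $d_n(f_n-\ee f_n)$ over all these initial segments are bounded in absolute value by $\delta2^m$, where $\delta=3\eps+\sqrt{8C\eps}$.

If $N\in B_j$ with $j\in\JJ_m$ and $m$ large, it follows that
\[
\Big|\sum_{n\le N}d_n(f_n-\ee f_n)\Big|\le O(1)+\delta2^{m+1},\qquad D_N\ge W_j-w_j\ge(1-\eps)2^m.
\]
Letting $N\to\infty$ and then $\eps\to0$ along a sequence proves (i).

\smallskip
(iii)$\Rightarrow$(iv). Let $S_n=S(n)$, where $S$ is a Brownian motion. By (iii),
\[
\sum_{n\in B_j}d_n\big(\one\{S(n)>0\}-\tfrac12\big)=o(W_j)\quad a.s.
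\]
The probability that $S$ is positive throughout $[2^j,2^{j+1}]$ is a positive constant. Hence $w_j=o(W_j)$.

For $j\ge1$, let $e_j$ be the tent function supported on $[2^{j-1},2^{j+2}]$ with peak $e_j(2^j)=1$, and put
\[
h_j=S(2^j)-\tfrac67S(2^{j-1})-\tfrac17S(2^{j+2}).
\]
Then $e_j\ge2/3$ on $B_j$, $\Var h_j=\frac37\,2^j$, and $\Cov(S(t),h_j)=e_j(t)\Var h_j$. In particular $p=\pp(h_j>6\cdot2^{j/2})$ does not depend on $j$. Fix an integer $M\ge\log(1/p)$.

Suppose that the series in (iv) diverges for some $\eps$. Whenever $k_m=k_m(\eps)$ is finite, take the $\lceil k_m/M\rceil$ heaviest indices in $\JJ_m$. Among them keep the heaviest residue class modulo $3$, and call it $A_m$. Then
\[
\sum_{j\in A_m}w_j\ge\frac{\eps2^m}{3M},\qquad p^{|A_m|}\ge p\,e^{-k_m}.
\]
Restrict $m$ to a set on which the residue is constant, $0\notin A_m$, and $\sum p^{|A_m|}=\infty$. Put $A=\bigcup A_m$.

The supports of the $e_j$, $j\in A$, have disjoint interiors. Therefore the $h_j$, $j\in A$, are independent of each other and of $S^0=S-\sum_{j\in A}h_je_j$. It follows that $\tilde S=S^0-\sum_{j\in A}h_je_j$ is also a Brownian motion. Apply (iii) to $S$ and $\tilde S$. Since $W_{j+2}\sim W_j$, we get
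\begin{equation}\label{refl}
\sum_{2^{\min A_m-1}\le n\le2^{\max A_m+2}}d_n\big(\one\{S(n)>0\}-\one\{\tilde S(n)>0\}\big)=o(2^m)\quad a.s.
\end{equation}

The independent events
\[
H_m=\{h_j>6\cdot2^{j/2}\text{ for all }j\in A_m\}
\]
occur infinitely often almost surely. On $H_m$ every term in \eqref{refl} is nonnegative. The term with $n\in B_j$, $j\in A_m$, equals $d_n$ unless $|S^0(n)|>4\cdot2^{j/2}$. This exception has probability at most $1/8$, because $\Var S^0(n)\le2^{j+1}$.

Let $E_m$ be the event that the exceptional $n$ carry at most half of the weight $\sum_{j\in A_m}w_j$. Markov's inequality gives $\pp(E_m)\ge3/4$. The events $E_m$ depend only on $S^0$. Conditioning on the $h_j$ and using Fatou's lemma, we see that $H_m\cap E_m$ occurs infinitely often with probability at least $3/4$. On $H_m\cap E_m$ the sum in \eqref{refl} is at least $\eps2^m/(6M)$, which is a contradiction.
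\end{proof}

\begin{cor}\label{weights}
Let $D_N\to\infty$. The statements of Theorem \ref{aslt} hold if
\[
d_n=o\Big(\frac{D_n}{n\log\log D_n}\Big),
\]
and in particular for $d_n=1/n$. They fail if $\liminf_jw_j\log\log W_j/W_j>0$.
\end{cor}

\begin{proof}
In the first case $w_j=o(W_j/\log\log W_j)$, so $k_m(\eps)/\log m\to\infty$ and (iv) holds.

In the second case there is $c>0$ such that $w_j\ge c2^m/\log m$ for $j\in\JJ_m$ and large $m$. If (iv) held, then $w_j=o(W_j)$, and $\JJ_m$ would eventually have weight at least $2^{m-1}$. For $\eps=\min(c,1/2)$ this gives $k_m(\eps)\le1+\log m$, which contradicts (iv).
\end{proof}

For logarithmic weights we also obtain rates that do not depend on the statistics, the groups or the distributions.

\begin{cor}
Let the groups be balanced, let $f_n$ be invariant statistics with values in $[0,1]$, and put
\[
Q_N=\frac1{\log N}\sum_{n=1}^N\frac{f_n-\ee f_n}n.
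\]
There is an absolute constant $c>0$ such that $\pp(|Q_N|\ge\eps)\le2N^{-c\eps^2}$ for $N\ge2$ and $\eps>0$. Moreover,
\[
Q_N=O\bigg(\sqrt{\frac{\log\log\log N}{\log N}}\bigg)\quad a.s.
\]
\end{cor}

\begin{proof}
Here $w_j\le1$, so the first assertion follows from \eqref{tail}.

For $0\le s\le m$, divide $\{0,\dots,2^m-1\}$ into $2^s$ intervals of equal length. By \eqref{tail}, the probability that $|\sum Y_j|$ exceeds $K2^{(m-s)/2}\sqrt{s+\log m}$ on one of them is at most
\[
2^{s+1}\exp\big(-K^2(s+\log m)/(4C)\big).
\]
For large $K$ this is summable in $s$ and $m$. Every initial segment is a union of at most one interval of each length. Thus $\sum_{j\le J}Y_j=O(\sqrt{J\log\log J})$ almost surely, and an incomplete block contributes at most $1$.
\end{proof}

\begin{remarks}
In each case below, whenever a normalized statistic converges in law, its almost sure version holds for all weights satisfying (iv). Nothing has to be added to the assumptions of the weak limit theorem.

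(1) \emph{Products of sums.} For any integers $1\le m_n\le n$, the product
\[
\prod_{k=1}^n(X_{k+1}+\dots+X_{k+m_n}),
\]
with indices taken modulo $n$, is invariant under cyclic shifts. The case $m_n=n-1$ is the product of Theorem M. The second assertion of that theorem is therefore a consequence of the first.

(2) \emph{Products of random matrices.} The eigenvalues of a product $X_1\cdots X_n$ of i.i.d.\ square matrices are invariant under cyclic shifts of the factors, though in general not under other permutations. The same holds for any measurable class function of a random walk on a group.

(3) \emph{Arrays.} Let $I_n$ consist of the unordered pairs $\{a,b\}$ with $1\le a,b\le n$, and let $G_n$ relabel the vertices. The diagonal and off-diagonal orbits both satisfy \eqref{bal}. This covers spectral statistics of nested Wigner matrices with i.i.d.\ entries of each kind, the free energy of the Sherrington--Kirkpatrick model, and isomorphism invariants of the graphs with edge sets $\{\{a,b\}:a\ne b,\ X_{\{a,b\}}\le p_n\}$.

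(4) \emph{Tori.} Let $I_n=\{1,\dots,n\}^d\times\{1,\dots,d\}$ label the edges of the discrete torus, and let $G_n$ be its translation group. The ratio $|O\cap I_k|/|O|$ equals $(k/n)^d$. This covers translation invariant quantities in percolation, spin glass and random conductance models with i.i.d.\ edge variables and periodic boundary conditions.
\end{remarks}

\section{Weak law for arbitrary groups}

We finally ask how much symmetry is necessary. Here the groups need not be balanced, and we characterize convergence in probability in \eqref{slln}. We do not have a corresponding characterization of almost sure convergence.

Let $\Pi_n$ be the orthogonal projection of $\ell^2(\bigcup I_n)$ onto the functions that vanish outside $I_n$ and are constant on each orbit of $G_n$. Put
\[
M_N=\frac1{D_N}\sum_{n=1}^Nd_n\Pi_n.
\]

\begin{thm}
Fix arbitrary permutation groups $G_n$ and weights $d_n\ge0$ with $D_N\to\infty$. Then \eqref{slln} holds in probability, for all i.i.d.\ families $(X_i)$ and all invariant statistics $f_n$ with values in $[0,1]$, if and only if $\|M_N\|\to0$.
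\end{thm}

\begin{proof}
As in \cite{GP}, we share the variance of each Hoeffding component equally among its coordinates. Define
\[
v_f(i)=\Big(\sum_{S\ni i}\frac{\|f_S\|_2^2}{|S|}\Big)^{1/2}.
\]
Then $\|v_f\|^2=\Var f$. By the Cauchy--Schwarz inequality,
\[
|\Cov(f,g)|\le\sum_i\sum_{S\ni i}\frac{\|f_S\|_2\|g_S\|_2}{|S|}\le\langle v_f,v_g\rangle.
\]
Invariance implies $\Pi_nv_{f_n}=v_{f_n}$. Put $p_n=d_n/D_N$. For every unit vector $u$,
\[
\Big\langle u,\sum p_nv_{f_n}\Big\rangle\le\Big(\sum p_n\|\Pi_nu\|^2\Big)^{1/2}\Big(\sum p_n\Var f_n\Big)^{1/2}\le\tfrac12\|M_N\|^{1/2}.
\]
Hence
\[
\Var\sum p_nf_n\le\Big\|\sum p_nv_{f_n}\Big\|^2\le\tfrac14\|M_N\|,
\]
which proves sufficiency.

Conversely, suppose that $\|M_{N_m}\|\ge\delta>0$ along a subsequence. We may assume that $D_{N_{m-1}}=o(D_{N_m})$, and we put $N_0=0$. Let $u_m$ be a unit eigenvector for the largest eigenvalue of $M_{N_m}$, and let the $X_i$ be standard normal.

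For $N_{m-1}<n\le N_m$, choose a unit vector $a_n$ in the range of $\Pi_n$ with $\langle a_n,u_m\rangle=\|\Pi_nu_m\|$. The statistic $T_n=\sum_ia_n(i)X_i$ is invariant and standard normal. For $f_n=\one\{T_n>0\}$ and $\zeta_m=\sum_iu_m(i)X_i$ we have
\[
\Cov(f_n,\zeta_m)=\frac{\|\Pi_nu_m\|}{\sqrt{2\pi}}\ge\frac{\langle u_m,\Pi_nu_m\rangle}{\sqrt{2\pi}}.
\]
At $N=N_m$, the average in \eqref{slln} therefore has covariance at least $\delta/\sqrt{2\pi}-o(1)$ with the standard normal variable $\zeta_m$. Since the averages are bounded, they cannot converge to zero in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSW} I. Benjamini, O. Schramm and D. B. Wilson, Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read, \emph{Proc. 37th ACM Symposium on Theory of Computing} (2005), 244--250.

\bibitem{BC} I. Berkes and E. Cs\'aki, A universal result in almost sure central limit theory, \emph{Stochastic Process. Appl.} 94 (2001), 105--134.

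\bibitem{Br} G. A. Brosamler, An almost everywhere central limit theorem, \emph{Math. Proc. Cambridge Philos. Soc.} 104 (1988), 561--574.

\bibitem{DKS} A. Dembo, A. Kagan and L. A. Shepp, Remarks on the maximum correlation coefficient, \emph{Bernoulli} 7 (2001), 343--350.

\bibitem{FJS} J. Fan, B. Jiang and Q. Sun, Hoeffding's inequality for general Markov chains and its applications to statistical learning, \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{GP} P. Galicza and G. Pete, Sparse reconstruction in spin systems I: iid spins, \emph{Israel J. Math.} 262 (2024).

\bibitem{GR} K. Gonchigdanzan and G. A. Rempa{\l}a, A note on the almost sure limit theorem for the product of partial sums, \emph{Appl. Math. Lett.} 19 (2006), 191--196.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, A maximal theorem with function-theoretic applications, \emph{Acta Math.} 54 (1930), 81--116.

\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

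\bibitem{HKM} H. Holzmann, S. Koch and A. Min, Almost sure limit theorems for $U$-statistics, \emph{Statist. Probab. Lett.} 69 (2004), 261--269.

\bibitem{H} S. H\"ormann, Critical behavior in almost sure central limit theory, \emph{J. Theoret. Probab.} 20 (2007), 613--636.

\bibitem{IL} I. A. Ibragimov and M. A. Lifshits, On almost sure limit theorems, \emph{Teor. Veroyatnost. i Primenen.} 44 (1999), 328--350.

\bibitem{LP} M. T. Lacey and W. Philipp, A note on the almost sure central limit theorem, \emph{Statist. Probab. Lett.} 9 (1990), 201--205.

\bibitem{MB} M. Madiman and A. Barron, Generalized entropy power inequalities and monotonicity properties of information, \emph{IEEE Trans. Inform. Theory} 53 (2007), 2317--2329.

\bibitem{MT} M. Madiman and P. Tetali, Information inequalities for joint distributions, with interpretations and applications, \emph{IEEE Trans. Inform. Theory} 56 (2010), 2699--2713.

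\bibitem{M} Y. Miao, Central limit theorem and almost sure central limit theorem for the product of some partial sums, arXiv:0707.4549 (2007).

\bibitem{RW} G. Rempa{\l}a and J. Weso{\l}owski, Asymptotics for products of sums and $U$-statistics, \emph{Electron. Comm. Probab.} 7 (2002), 47--54.

\bibitem{Sc} P. Schatte, On strong versions of the central limit theorem, \emph{Math. Nachr.} 137 (1988), 249--256.

\bibitem{SS} O. Schramm and J. E. Steif, Quantitative noise sensitivity and exceptional times for percolation, \emph{Ann. of Math.} 171 (2010), 619--672.

\end{thebibliography}

\end{document}
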